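# The price of sharing one residual map across classes under generalized target shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal transport (OT) problem with which `OSTAR` (Kirchmeyer et al., 2022) aligns class conditionals under generalized target shift. Its guarantees concern a static cost, whereas training minimizes the kinetic energy of one residual network shared by all classes. In ordinary OT the two agree, by the Benamou–Brenier formula. We show that they can differ here. When the target is imbalanced, the optimal map may send one class through another, and an invertible network of depth $L$ then pays an excess cost. In dimension one this excess never vanishes. In dimension $d\ge2$ it lies between $L^{-2}$ and $L^{-2+2/(d+1)}\log L$, and it has order exactly $L^{-2}$ for translations. In the plane, a nondegenerate collision costs at least $L^{-3/2}$. This exponent is sharp for a translated cluster crossed by a deforming one. The lower bound comes from point–line incidences, and the matching network gathers one class on rational points and sends the other along rational lines.

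## 1 Introduction

Under **generalized target shift** (`GeTarS`), both the class conditionals and the class proportions change between a labelled source and an unlabelled target (Zhang et al., 2013). Kirchmeyer et al. (2022) handle the two shifts with one map $\phi$ and one vector of class weights. Their method, `OSTAR`, minimizes the sum of the transport costs of the classes, subject to matching the target marginal. They implement $\phi$ as a residual network and replace the static cost by the **dynamical cost** of Karkar et al. (2020), which adds up the squared displacements of the blocks.

For ordinary OT this replacement is harmless, because optimal trajectories never meet and one velocity field can follow all of them (Benamou & Brenier, 2000). That argument does not cover `OSTAR`. Its cost gives every class the same weight, while its constraint weights the classes by their target proportions. Moving a rare class is therefore expensive, and it can be cheaper to send a frequent class straight through it. A shared invertible network cannot do this, since it has only one velocity at each place and time.

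We ask how much such a network has to overpay, and how fast depth reduces the overpayment. Our contributions are the following.

- We show that collisions are caused by target imbalance. They never occur for uniform proportions. For two classes they can occur at every imbalance, even under all the assumptions of `OSTAR`.
- We bound the excess cost in every dimension. It does not vanish for $d=1$. For $d\geq2$ its exponent is within $2/(d+1)$ of $2$, and equals $2$ for translations.
- We find a second sharp exponent, $3/2$, in the plane. An arbitrarily small rescaling of one coordinate of one cluster can change the exponent from $2$ to $3/2$.

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the networks that achieve the upper bounds, Section 5 gives an example, and Section 6 reviews related work. Proofs are in Appendix C.

## 2 Proposed approach

We recall the static problem, define its counterpart at depth $L$, and state our assumptions.

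### 2.1 Problem definition

Let $\mu_1,\dots,\mu_K$ be the source conditionals in the latent space $\mathbb R^d$, let $\mu=\sum_k\mu_k$, and let $\nu$ be the target marginal. For a map $\phi$ and proportions $p\in\Delta_K$, put
$$\mathcal C(\phi)=\int|\phi(x)-x|^2\,d\mu(x),\qquad \mathcal W(\phi,p)=W_1\Big(\sum_kp_k\,\phi_\#\mu_k,\ \nu\Big).$$
The problem of Kirchmeyer et al. is
$$\min_{\phi,\,p}\ \mathcal C(\phi)\quad\text{subject to}\quad\mathcal W(\phi,p)=0.\tag{OT}$$
Let $(\phi^*,p^*)$ be a solution. We write $u=\phi^*-\mathrm{Id}$ for its displacement and $T_t(x)=x+tu(x)$ for its straight trajectories.

### 2.2 Mapping conditionals with a shared residual network

**Components.** A *network* $\Phi$ of depth $L$ consists of $\frac12$-Lipschitz maps $r_0,\dots,r_{L-1}:\mathbb R^d\to\mathbb R^d$, as in invertible residual networks (Behrmann et al., 2019). Width is unrestricted. Its states are
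$$Z_0(x)=x,\qquad Z_{(n+1)/L}(x)=Z_{n/L}(x)+r_n(Z_{n/L}(x)),$$
interpolated linearly in time. Its output is $\phi=Z_1$ and its dynamical cost is
$$\mathcal A(\Phi)=L\sum_n\int|r_n(Z_{n/L})|^2\,d\mu=\int\!\!\int_0^1|\dot Z_t|^2\,dt\,d\mu .$$

**Objective.** As in `OSTAR`, the constraint is relaxed by a Wasserstein-1 penalty. We give it a fixed weight $\Lambda$. The *excess cost* at depth $L$ is
$$G_L=\inf_{\Phi,\,p}\ \big[\mathcal A(\Phi)+\Lambda\,\mathcal W(\phi,p)\big]-\mathcal C(\phi^*).$$
We also measure how well a network can follow the optimal trajectories:
$$E(\Phi)=\int\!\!\int_0^1|\dot Z_t(x)-u(x)|^2\,dt\,d\mu(x),\qquad E_L=\inf_\Phi E(\Phi).$$

### 2.3 Assumptions

**Assumption 1 (Regular pieces).** The support of $\mu$ is a disjoint union of finitely many compact convex sets $S_j$ with nonempty interior, called *pieces*. Each piece carries one class, and the density of $\mu$ on it lies between two positive constants. Near each piece, $\phi^*$ is the gradient of a smooth function with positive definite Hessian. The sets $\phi^*(S_j)$ are disjoint.

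This is a smooth form of the cluster assumption. A class may have several pieces, and location–scale shifts of the pieces are allowed.

**Assumption 2 (Stable optimum).** There is $c_0>0$ such that, for all $\phi$ and $p$,
$$\mathcal C(\phi)+\Lambda\,\mathcal W(\phi,p)\ \ge\ \mathcal C(\phi^*)+c_0\|\phi-\phi^*\|^2_{L^2(\mu)}.$$

Thus the penalty is exact and the static problem is well posed, so any excess is due to the network. We use Assumption 2 only to transfer lower bounds from $E_L$ to $G_L$, and we verify it for the example of Section 5.

**Definition 1 (Collisions).** Two distinct pieces $S_i,S_j$ are *separated* if $T_t(S_i)\cap T_t(S_j)=\emptyset$ for all $t\in[0,1]$. They *collide* at $(t,z)$ if $z=T_t(x)=T_t(x')$ for interior points $x\in S_i$ and $x'\in S_j$. Near a collision each piece has a velocity field $v_j(t,\cdot)=u\circ(T_t|_{S_j})^{-1}$. For $d=2$, the collision is *twisted* if $w=v_j-v_i$ is not an eigenvector of $D_zv_i+D_zv_j$ at $(t,z)$.

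Twisting is a nondegeneracy condition. It says that the space–time fields $\partial_t+v_i\cdot\nabla$ and $\partial_t+v_j\cdot\nabla$, together with their bracket, span $\mathbb R^3$. In that case no smooth system of lanes can be carried by both flows.

## 3 Theoretical results

Assumptions 1 and 2 are in force and $L$ is large. The constants $c,C>0$ depend on the instance and on $\Lambda$, but not on $L$. Every bound stated for $G_L$ also holds for $E_L$, without Assumption 2.

### 3.1 Properties of the optimal trajectories

**Proposition 1 (Collisions come from imbalance).**

1. If all pairs of pieces are separated, then $G_L=0$.
2. If $p^*$ is uniform, then all pairs of pieces are separated.
3. Let $K=2$, $d\geq1$, and let $p^*$ be non-uniform with positive entries. There is an instance with target proportions $p^*$ in which the two classes collide. It satisfies Assumption 1, Assumption 2 for all large $\Lambda$, and the four assumptions of Kirchmeyer et al. (2022).

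In the third case, (OT) recovers the true conditionals and proportions. The obstruction lies entirely in the passage to the dynamical cost.

### 3.2 Controlled excess cost

**Theorem 1 (Excess cost in every dimension).** Suppose that two pieces collide.

1. If $d=1$, then $G_L\ge c$.
2. If $d\ge2$, then
$$cL^{-2}\ \le\ G_L\ \le\ CL^{-2+\frac2{d+1}}\log L .$$
3. If $d\geq 2$ and $\phi^*$ is a translation on each piece, then $cL^{-2}\le G_L\le CL^{-2}$.

For $d\ge2$ the Benamou–Brenier identity is therefore restored in the limit of infinite depth. In high-dimensional latent spaces the exponent is nearly determined: for $d=256$ it lies between $1.99$ and $2$. One might expect it always to equal $2$. The next theorem shows that it does not.

**Theorem 2 (The exponent $3/2$ in the plane).** Let $d=2$.

1. If some collision is twisted, then $G_L\ge cL^{-3/2}$.
2. Suppose that $S_1$ and $S_2$ collide and all other pairs are separated. Suppose that $u$ equals a constant $b_1$ on $S_1$, and that $w=u-b_1$ satisfies $\det(w,Du\,w)\neq0$ on $S_2$. Then
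$$cL^{-3/2}\ \le\ G_L\ \le\ CL^{-3/2}\log L .$$

Earlier results either identify the static and dynamical costs when trajectories do not meet, or show that a flow can steer several classes without determining the least energy needed. To our knowledge, Theorems 1 and 2 give the first rates for this energy when the classes collide. Both theorems also hold for neural ODEs whose velocity field is $L$-Lipschitz in space (Appendix B).

## 4 Implementation

All upper bounds use the same construction. The early blocks contract each piece into small droplets. The middle blocks carry the droplets past each other. The last blocks expand them again. The following lemma reduces this to a choice of paths for the droplet centres. Here $S_j^+$ is a fixed small neighbourhood of $S_j$, and $m,s_0>0$ are constants of the instance, defined in Appendix C.1.

**Lemma 1 (Gather, carry and release).** There is a constant $C_1$ with the following property. Let $P_j\subset S_j^+$ be nonempty sets of at most $L^{2d}$ centres. Give each centre $q$ a Lipschitz offset $\xi_q:[0,1]\to\mathbb R^d$ with $|\xi_q|,|\dot\xi_q|\le\varepsilon\le s_0/4$. Suppose that

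- (a) distinct centres of the same piece are at distance at least $4\varepsilon/m$;
- (b) for centres $q,q'$ of different pieces and all $t$,
$$|T_t(q)+\xi_q(t)-T_t(q')-\xi_{q'}(t)|\ \ge\ h:=C_1/L .$$

Then
$$\max(G_L,E_L)\le C\Big(\sum_j\int_{S_j}\operatorname{dist}(x,P_j)^2\,dx+\varepsilon^2+L^{-2}\Big).$$

**Lanes.** For translations, we place the centres in interleaved slabs parallel to the relative velocities. Their spacing has order $1/L$.

**Random detours.** In general, we use a grid of spacing about $L^{-d/(d+1)}$. Each droplet is shifted at random and makes small detours around the droplets it would still hit.

**Rational points and lines.** For Theorem 2, the centres of $S_1$ are rational points with denominators of order $H\asymp\sqrt L$. In the frame of $S_1$, the centres of $S_2$ travel along lines with integer coefficients of order $H$. A parity condition keeps every point at distance at least $c/H^2$ from every line. Both families have mean squared spacing $O(H^{-3}\log H)$.

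## 5 Example

**Setting.** Fix $0<p_1^*<p_2^*$ with sum $1$, and put $a=(p_2^*-p_1^*)/2$. Fix a unit vector $b$ and a symmetric matrix $\Gamma$ with $\|\Gamma\|\le\frac12$. Let $S_1,S_2,S_3,S_4$ be the balls of small radius $r$ centred at $0$, $-ab$, $Rb$ and $-Rb$, with $R$ large. Let $\mu_1$ be uniform on $S_1\cup S_3$ and $\mu_2$ uniform on $S_2\cup S_4$. Define
$$\phi^*(x)=x+b+\Gamma(x+ab)\ \text{ on }S_2,\qquad\phi^*(x)=x\ \text{ on the other pieces},\qquad \nu=\sum_kp_k^*\,\phi^*_\#\mu_k .$$
The distant pieces $S_3,S_4$ pin down the proportions. At time $a$, the piece $S_2$ of the frequent class passes through the piece $S_1$ of the rare class.

**Results.** Appendix C.2 shows that $(\phi^*,p^*)$ is the unique solution of (OT) and satisfies Assumption 2. Theorems 1 and 2 then give the following orders.

| Dimension | Shift of $S_2$ | Order of $G_L$ |
|---|---|---|
| $d=1$ | any $\Gamma$ | $1$ |
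| $d\ge2$ | location: $\Gamma=0$ | $L^{-2}$ |
| $d=2$ | location–scale: $b=(1,1)/\sqrt2$, $\Gamma=\operatorname{diag}(\eta,0)$, $\eta\ne0$ | $L^{-3/2}$, up to a factor $\log L$ |

## 6 Related Work

**Least action in residual networks.** Karkar et al. (2020) use the Benamou–Brenier formula to identify static and dynamical training problems in which the cost and the constraint involve the same source measure. Marzouk et al. (2025) construct velocity fields with straight trajectories, and bound their regularity, when the displacement interpolation is injective. Proposition 1(1) belongs to this setting. Our theorems concern the case in which injectivity fails.

**Flows that must cross.** The obstruction in dimension one is well known (Dupont et al., 2019), and Theorem 1(1) is a direct consequence of it. For $d\ge2$, diffeomorphisms and flows approximate general maps in $L^p$ (Brenier & Gangbo, 2003; Li et al., 2023). Ruiz-Balet & Zuazua (2023) approximately steer several class distributions with one neural transport equation, without seeking the least action. Approaching a relaxed action by finely divided flows is an idea from fluid mechanics: see Shnirelman (1994) and the droplet sprays of Liu et al. (2019). Lemma 1 is a compressible version of that idea under a Lipschitz budget.

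**Point–line incidences.** The lower bound in Theorem 2 uses the high–low method, which goes back to Roth (1972) and Guth et al. (2019). Cohen et al. (2024) combine it with anisotropic rescaling. They show that among $n$ points of the unit square, each with a line through it, some point is within $n^{-2/3+o(1)}$ of another point's line. Pohoata (2026) shows that this exponent is sharp. Separating points from lines by integrality is also an established device (Hunter et al., 2026). We borrow these ideas. Our problem differs in that the points and lines may move, and both families must be close to given densities in mean square.

## 7 Conclusion

The class-balanced cost of `OSTAR` can make classes collide, and a shared invertible network then cannot attain the static optimum. For $d\ge2$, depth closes the gap at a polynomial rate that depends on the geometry of the collision. We determined the exponent for translations in every dimension $d\geq 2$, and for a translated piece crossed by a deforming one in the plane. For other twisted planar collisions we only place it in $[4/3,3/2]$, and for general collisions with $d\ge3$ in $[2-2/(d+1),2]$.

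## A Details on the classical tools

- **Brenier's theorem.** Between compactly supported measures, with an absolutely continuous source, a map of least quadratic cost is almost everywhere the gradient of a convex function.
- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.
- **Chernoff's bound.** A sum $S$ of independent indicators satisfies $\Pr(S\ge s)\le2^{-s}$ for $s\ge6\,\mathbb ES$.
- **The Lovász local lemma.** Suppose that each of finitely many events has probability at most $1/9$ and is mutually independent of all but two of the others. Then with positive probability none occurs.
- **Khinchine's flatness theorem.** There is an absolute constant $C_0$ such that, if a convex body in $\mathbb R^3$ misses a translate of $2\mathbb Z^3$, then some nonzero integer linear form varies by at most $C_0$ on the body.

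## B Discussion

Our results concern the best network at the population level. They do not address width, sample size or optimization. We do not know whether the logarithm in Theorem 2 is necessary.

The blocks used in the experiments of `OSTAR` carry no explicit Lipschitz constraint. If $\frac12$ is replaced by any larger fixed bound $\kappa$, all our upper bounds persist. So does the lower bound $cL^{-2}$: run the proof in C.4 at a time $n/L$, with the factor $1+\kappa$ in place of (4). Theorems 1(1) and 2(1) use contractive residuals.

For neural ODEs with $L$-Lipschitz fields, the lower bounds hold unchanged, since they use only (4) and (5). The upper bounds hold because the interpolated states of a network form the flow of such a field, by the inequality preceding (4).

## C Proofs

### C.1 Preliminaries

Let $S_j^+$ be the set of points within a fixed small distance of $S_j$. Where $u$ is constant on $S_j$, we extend it by that constant. We take the distance so small that the properties of $\phi^*$ in Assumption 1 hold on the disjoint convex sets $S_j^+$, and separated pairs remain separated.

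By compactness there are $m,s_0\in(0,1]$ and $t_*\in(0,\frac14)$ such that, on these enlarged pieces,
$$|T_t(x)-T_t(x')|\ge m|x-x'|\quad\text{for $x,x'$ in the same piece and all $t$},\tag{1}$$
$$|T_t(x)-T_t(x')|\ge s_0\quad\text{for different pieces and }t\notin(t_*,1-t_*).\tag{2}$$
Since $|x-x'|\ge s_0$ for different pieces, we also have
$$|u(x)-u(x')|\ge s_0-|T_t(x)-T_t(x')|\quad\text{for different pieces and all }t.\tag{3}$$

If two states of a network enter a block at distance $\Delta$, then within that block their relative speed is at most $L\Delta/2$ and their distance is at least $\Delta/2$. Hence $|\dot Z_t(x)-\dot Z_t(x')|\le L|Z_t(x)-Z_t(x')|$. Trajectories therefore never meet, and Grönwall's inequality gives
$$|Z_{t+1/L}(x)-Z_{t+1/L}(x')|\le3\,|Z_t(x)-Z_t(x')|.\tag{4}$$

The time average of $\dot Z_t(x)$ is $\phi(x)-x$. Hence $\mathcal A(\Phi)\ge\mathcal C(\phi)$ and $E(\Phi)=\mathcal A(\Phi)-\mathcal C(\phi)+\|\phi-\phi^*\|_{L^2(\mu)}^2$. Assumption 2 then gives
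$$G_L\ge\min(1,c_0)\,E_L.\tag{5}$$

### C.2 Proof of Proposition 1

**Part 1.** By (1) and separation, $|u(x)-u(x')|\le C|T_t(x)-T_t(x')|$ on the whole support. For large $L$, the map $T_{n/L}(x)\mapsto u(x)/L$ is therefore $\frac12$-Lipschitz. Let $r_n$ be a Kirszbraun extension. Then $Z_t=T_t$ on the support, so $E_L=0$ and $G_L\le0$. By (5), $G_L=0$.

**Part 2.** If $p^*$ is uniform, $\phi^*$ is an optimal map from $\mu/K$ to $\nu$. By Brenier's theorem and continuity, it is monotone on the whole support. Thus $|T_t(x)-T_t(x')|\ge(1-t)|x-x'|$. At $t=1$ the pieces are disjoint by Assumption 1.

**Part 3.** Take the example of Section 5. Assumption 1 and the collision are clear. We prove Assumption 2 with a dual certificate.

Since $a<p_2^*-p_1^*$, we can choose $\gamma$ with
$$1-a^2<\gamma<(1-a)^2p_2^*/p_1^*.$$
Put $y_0=(1-a)b$. Define $g=0$ on $S_1\cup S_3\cup S_4$, and on $\phi^*(S_2)$ define
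$$p_2^*\,g(y)=\gamma+2\langle b,y-y_0\rangle+\big\langle(I-(I+\Gamma)^{-1})(y-y_0),\,y-y_0\big\rangle .$$
For $x\in\operatorname{supp}\mu_k$ and $y\in\operatorname{supp}\nu$, let
$$\rho_k(x,y)=|x-y|^2-|u(x)|^2-p_k^*\big(g(y)-g(\phi^*(x))\big).$$
Call $(x,y)$ *far* if $x$ and $y$ lie near different points among $0,Rb,-Rb$. There are three cases.

- Suppose $y$ lies in the image of the piece containing $x$. There $\rho_k(x,\cdot)$ is quadratic, its value and gradient vanish at $\phi^*(x)$, and its Hessian is $2I$ or $2(I+\Gamma)^{-1}$. So $\rho_k\ge\frac23|y-\phi^*(x)|^2$.
- On $S_1\times\phi^*(S_2)$ and $S_2\times S_1$, as $r\to0$, the function $\rho_k$ tends uniformly to $(1-a)^2-\gamma p_1^*/p_2^*$ and $a^2-1+\gamma$ respectively. Both limits are positive. Fix $r$ so small that $\rho_k$ is bounded below by a positive constant on these sets.
- On far pairs, $\rho_k\ge R^2/2$ and $|y-\phi^*(x)|\le3R$ for large $R$.

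Hence
$$\rho_k(x,y)\ge c\,|y-\phi^*(x)|^2+\tfrac14R^2\,\mathbf 1_{\rm far}.\tag{6}$$
Note that $\|g\|_\infty$ and $\mathcal C(\phi^*)$ do not depend on $R$.

Take any $(\phi,p)$ with $\mathcal C(\phi)<\infty$. Draw $k\sim p$, then $x\sim\mu_k$, and couple $\phi(x)$ optimally for $W_1$ with $y\sim\nu$. Write $\mathbb E_k$ and $\Pr_k$ for conditioning on the class. Then
$$J:=\mathcal C(\phi)+\Lambda\mathcal W(\phi,p)=\sum_k\mathbb E_k\big[|\phi(x)-x|^2+\Lambda p_k|\phi(x)-y|\big],$$
where a class with $p_k=0$ contributes only its first term. Let $\Lambda\ge24R/p_1^*$. If $p_k\ge p_k^*/4$, then $\Lambda p_k\geq 6R\ge2|x-y|$. Expanding the square shows that the $k$th integrand is then at least
$$|y-x|^2+|\phi(x)-y|^2.\tag{7}$$

Suppose first that $p_k<p_k^*/4$ for some $k$. The distant piece of class $k$ has $\nu$-mass $p_k^*/2$, so the other class $l$ has $\Pr_l(\text{far})\ge p_k^*/4$. Applying (7) to class $l$ gives $J\ge(R-2)^2p_1^*/4\ge2\,\mathcal C(\phi^*)$ for large $R$. Therefore
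$$\|\phi-\phi^*\|^2\le2\,\mathcal C(\phi)+2\,\mathcal C(\phi^*)\le3J\le6\,(J-\mathcal C(\phi^*)).$$

Otherwise (7) applies to both classes. Both $\sum_kp_k\mathbb E_kg(y)$ and $\sum_kp_k^*\mathbb E_kg(\phi^*(x))$ equal $\int g\,d\nu$, so
$$\sum_k\mathbb E_k|y-x|^2-\mathcal C(\phi^*)=\sum_k\mathbb E_k\rho_k+\sum_k(p_k^*-p_k)\,\mathbb E_kg(y).$$
Comparing the probabilities that $x$ and $y$ lie in the distant piece of class $k$ gives $|p_k-p_k^*|\le2\sum_l\Pr_l(\text{far})$. If $R^2\ge16\|g\|_\infty$, the last term of (6) absorbs the last sum above. Thus
$$J-\mathcal C(\phi^*)\ge\sum_k\mathbb E_k\big[c|y-\phi^*(x)|^2+|\phi(x)-y|^2\big]\ge c'\|\phi-\phi^*\|^2 .$$

This proves Assumption 2. It follows that $\phi^*$ is the unique optimal map for (OT), and $p^*$ is then forced because the target conditionals have disjoint supports.

It remains to check the assumptions of Kirchmeyer et al. The source classes have disjoint supports. The solution maps conditionals to conditionals. The target conditionals are linearly independent. Finally, the identity is the best $W_2$ assignment of conditionals, since exchanging the classes costs order $R$. ∎

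### C.3 Proof of Lemma 1

**Good points.** Call $x\in S_j$ *good* if it is at distance at least $L^{-4d-2}$ from every hyperplane bisecting two points of $P_j$. The other points have $\mu$-mass at most $CL^{-2}$. For good $x,x'\in S_j$ with nearest centres $q,q'\in P_j$,
$$\langle x-x',q-q'\rangle\ge0,\qquad|q-q'|\le D|x-x'|,\qquad D:=L^{4d+3}.\tag{8}$$
Both hold because, if $q\ne q'$, the points $x,x'$ lie on opposite sides of the bisector of $q,q'$.

**Schedule.** Starting from $\theta(0)=0$, solve
$$\dot\theta=\min\big\{4/t_*,\ \sqrt L\max(\theta,1/D),\ \sqrt L\,(1-\theta)\big\}$$
until $\theta=1-1/L$. This takes time at most $t_*/4+(1+\log D+\log L)/\sqrt L\le t_*$. Keep $\theta$ constant until $t=\frac12$, and extend it by $\theta(1-t)=\theta(t)$.

For good $x$ with centre $q$, define
$$y=(1-\theta)x+\theta q,\qquad z_t(x)=T_t(y)+\theta\,\xi_q(t).$$
Then $z_0(x)=x$, $z_1(x)=\phi^*(x)$, and
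$$\dot z_t(x)=u(y)+\dot\theta\,(I+tDu(y))(q-x)+\dot\theta\,\xi_q+\theta\,\dot\xi_q.\tag{9}$$
In particular,
$$|\dot z_t(x)-u(x)|\le C(|q-x|+\varepsilon),\qquad|\dot z_t(x)|\le V,\tag{10}$$
with $C$ and $V$ independent of $C_1$.

**The paths are compatible.** We claim that for all good $x,x'$,
$$|\dot z_t(x)-\dot z_t(x')|\le\tfrac L4\,|z_t(x)-z_t(x')|.\tag{11}$$

Suppose $x,x'$ lie in the same piece. By (8), $|y-y'|$ is at least both $(1-\theta)|x-x'|$ and $\theta|q-q'|$. It is therefore also at least $\frac12\max(\theta,1/D)|q-q'|$. Hence
$$|\dot\theta|\,(|x-x'|+|q-q'|)\le3\sqrt L\,|y-y'|.$$
By (a), both $|\xi_q-\xi_{q'}|$ and $|\dot\xi_q-\dot\xi_{q'}|$ are at most $\frac m2|q-q'|$. So (9) bounds the left side of (11) by $C\sqrt L\,|y-y'|$, while (1) gives $|z_t(x)-z_t(x')|\ge\frac m2|y-y'|$. This proves (11) for large $L$.

Suppose they lie in different pieces. For $t\notin(t_*,1-t_*)$, their paths are at distance at least $s_0/2$ by (2). At the remaining times $\theta=1-1/L$, so (b) gives a distance of at least $(C_1-C)/L$. Their relative speed is at most $2V$, so (11) holds with $C_1=C+8V$.

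**The network.** By (11) and Grönwall's inequality, the map
$$z_{n/L}(x)\mapsto z_{(n+1)/L}(x)-z_{n/L}(x),\qquad x\text{ good},$$
is well defined and has Lipschitz constant at most $e^{1/4}-1<\frac12$. Extend it by Kirszbraun's theorem and project its values onto the ball of radius $V/L$. Call the result $r_n$.

On good points, this network linearly interpolates $z_t$, and $\phi=\phi^*$. All other points move at speed at most $V$. Jensen's inequality and (10) give the required bound on $E(\Phi)$. Finally,
$$\mathcal A(\Phi)-\mathcal C(\phi^*)=E(\Phi)+2\int\langle\phi-\phi^*,u\rangle\,d\mu .$$
The last integral and $\mathcal W(\phi,p^*)$ are $O(L^{-2})$, because $\phi-\phi^*$ is bounded and vanishes on good points. ∎

### C.4 Proof of Theorem 1

By (5), it suffices to prove the lower bounds for $E(\Phi)$. A collision time lies in $(0,1)$ by (2).

**Dimension one.** If interior points $x<x'$ collide, then $\phi^*(x+s)-\phi^*(x'+s)\ge c$ for all small $|s|$. The output $\phi$ of a network is increasing, so its errors at $x+s$ and $x'+s$ sum to at least $c$. Integrating over $s$ gives $E(\Phi)\ge\|\phi-\phi^*\|^2\ge c'$.

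**The lower bound $L^{-2}$.** Let $S_i,S_j$ collide at time $t$. Then $T_t(S_i)\cap T_t(S_j)$ contains a ball $U$. Put
$$\beta(x)=\Big(\int_0^1|\dot Z_s(x)-u(x)|^2ds\Big)^{1/2},$$
so that $|Z_s(x)-T_s(x)|\le\beta(x)$ for all $s$.

For $z\in U$, let $x\in S_i$ and $x'\in S_j$ be its preimages. Their states are within $\beta(x)+\beta(x')$ of each other at time $t$. By (3), they are at least $s_0/L-\beta(x)-\beta(x')$ apart at time $t+1/L$. So (4) gives $\beta(x)+\beta(x')\ge s_0/(4L)$. Squaring and integrating over $z\in U$ gives $E(\Phi)\ge cL^{-2}$.

**Translations.** Let $u=b_j$ on $S_j$. Number the pairs of pieces $i=1,\dots,n$, and put $h_i=6^ih$. For the $i$th pair $\{j,j'\}$, choose a unit vector $e_i\perp b_j-b_{j'}$. Require of the centres that
$$\langle e_i,q\rangle\in h_i\big(\mathbb Z+[-\tfrac16,\tfrac16]\big)\ \text{ for }q\in P_j,\qquad\langle e_i,q\rangle\in h_i\big(\mathbb Z+\tfrac12+[-\tfrac16,\tfrac16]\big)\ \text{ for }q\in P_{j'}.$$
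Every ball of radius $h_i$ contains a ball of radius $h_{i-1}$ inside either of these two sets. Descending from $i=n$, every ball of radius $h_n$ contains a point meeting all the requirements for piece $j$. We can therefore choose $P_j$, with $O(L^d)$ points, within $C/L$ of every point of $S_j$.

The quantity $\langle e_i,T_t(q)-T_t(q')\rangle$ is constant in time and has modulus at least $h_i/6\ge h$. Lemma 1 with $\varepsilon=0$ gives $G_L\le CL^{-2}$.

**The general upper bound.** Let $M\geq1$ be a large constant. The constants $C$ below do not depend on $M$, provided $L$ is large in terms of $M$. Put
$$\delta=h^{d/(d+1)}\sqrt{\log L},\qquad\varepsilon=m\delta/4,\qquad\ell=Mh\log L,\qquad P_j=\delta\mathbb Z^d\cap S_j^+ .$$
Divide $[0,1]$ into equal slots of length $\tau\in[\tau_0/2,\tau_0]$, where $\tau_0=\delta^d/(Mh^{d-1})$. Since $d\ge2$,
$$\tau\to0,\qquad\delta=o(\tau),\qquad\ell/\tau=o(\delta),\qquad\ell^2/\tau=o(h).$$
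Also put $n_0=(\ell/h)^{d-1}/M\ge\log L$.

*Step 1: random shifts.* Choose independent vectors $U_q$, uniform in the ball of radius $\varepsilon/2$. Say that a centre $q'$ of another piece *threatens* $q$ in a slot if, at some time in that slot,
$$|T_t(q)+U_q-T_t(q')-U_{q'}|\le3\ell.\tag{12}$$
This requires $|T_t(q)-T_t(q')|\le\delta$ at that time. By (1) and the boundedness of $u$, at most $C$ centres satisfy the latter condition during any time interval of length $\delta$. So there are at most $C\tau/\delta$ candidates per slot.

Given $U_q$, the candidates threaten $q$ independently. Each does so with probability at most $C(\ell/\delta)^{d-1}$, because $U_{q'}$ must lie within $3\ell$ of a fixed line. The expected number of threats is thus at most $C\tau\ell^{d-1}/\delta^d\le Cn_0$.

There are at most $L^{d+1}$ pairs of a centre and a slot. By Chernoff's bound and a union bound, we can fix the shifts so that each centre has at most $Cn_0$ threats in each slot.

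*Step 2: detours.* Put $\xi_q=U_q+\zeta_q$, where $\zeta_q$ is continuous, affine on each slot, and bounded by $\ell$. Then $|\xi_q|,|\dot\xi_q|\le\varepsilon$, and (a) holds. Whenever (12) fails, the two paths are at distance at least $\ell\ge h$.

We choose the $\zeta_q$ one centre at a time. Draw the values of $\zeta_q$ at the slot endpoints independently and uniformly from the ball of radius $\ell$. Fix a slot and a threatening centre $q'$ whose detour has already been chosen. By (3), the times in the slot at which (12) holds form an interval of length at most $C\ell$. On this interval $\zeta_q$ and $\zeta_{q'}$ vary by $O(\ell^2/\tau)=o(h)$.

Fix $t'$ in the interval. If (b) fails for this pair in this slot, then $\zeta_q(t')$ lies within $2h$ of a fixed line. Now $\zeta_q(t')$ is a convex combination of two independent uniform points, and one of the coefficients is at least $\frac12$. The failure therefore has probability at most $C(h/\ell)^{d-1}$.

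Summing over threats, the probability of some failure in a given slot is at most $Cn_0(h/\ell)^{d-1}=C/M$. Choose $M$ so that this is at most $1/9$. The event depends only on the two endpoint values of the slot. The local lemma thus gives a detour with no failure in any slot.

After all centres have been treated, (b) holds. Lemma 1 gives $G_L\le C\delta^2\le CL^{-2d/(d+1)}\log L$. ∎

### C.5 Proof of Theorem 2: the upper bound

For $\omega\in\{0,1\}^3$ and large $H$, let
$$\mathcal R(\omega)=\{(n_1/n_0,\,n_2/n_0):\ (n_0,n_1,n_2)\in\omega+2\mathbb Z^3,\ H\le n_0\le3H\}.$$

**Lemma 2.** On any bounded measurable set $\Omega\subset\mathbb R^2$,
$$\operatorname{dist}(\cdot,\mathcal R(\omega))\le C_0/H\qquad\text{and}\qquad\int_\Omega\operatorname{dist}(x,\mathcal R(\omega))^2dx\le C_\Omega H^{-3}\log H .$$

*Proof.* Suppose $\operatorname{dist}(x,\mathcal R(\omega))>r$. Then the convex body
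$$\{(s,y)\in\mathbb R\times\mathbb R^2:\ H\le s\le3H,\ |y-sx|\le rH\}$$
misses $\omega+2\mathbb Z^3$. By the flatness theorem, there is a nonzero $(k_0,k)\in\mathbb Z\times\mathbb Z^2$ with
$$2H\,|k_0+\langle k,x\rangle|+2rH\,|k|\le C_0 .$$
For large $H$ this forces $k\ne0$, and hence $r\le C_0/H$.

There are $O((rH)^{-2})$ possible vectors $k$. For each of them, the points $x\in\Omega$ with $\operatorname{dist}(\langle k,x\rangle,\mathbb Z)\le C_0/H$ have area $O(1/H)$. The integral is therefore at most
$$C_\Omega\int_0^{C_0/H}r\min(1,r^{-2}H^{-3})\,dr\le C_\Omega H^{-3}\log H .\qquad∎$$

Call a line *admissible* if it has an equation $a_1x_1+a_2x_2+a_0=0$ with $a_1,a_2$ even, $a_0$ odd and $0<|(a_1,a_2)|\le10H$. For a point of $\mathcal R(1,0,0)$, the integer $a_1n_1+a_2n_2+a_0n_0$ is odd. So the point is at distance at least $1/(30H^2)$ from every admissible line. Choose $H$ so that $1/(30H^2)=h$, and let $P_1=S_1^+\cap\mathcal R(1,0,0)$.

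For $x$ near $S_2$, let $\lambda(x)$ be the line $x+\mathbb Rw(x)$. Locally, after exchanging the coordinates if necessary, its slope $s=w_2/w_1$ has modulus at most $3$. The map $x\mapsto(s(x),\,x_2-s(x)x_1)$, which gives its slope and intercept, has Jacobian determinant
$$\partial_1s+s\,\partial_2s=\det(w,Du\,w)/w_1^3\ne0 .$$
Cover $S_2$ by finitely many compact sets, each with an open neighbourhood in $S_2^+$ on which this map is a bi-Lipschitz diffeomorphism. Let $P_2$ be the union of the preimages of $\mathcal R(0,0,1)$ in these neighbourhoods. For $q'\in P_2$, the line $\lambda(q')$ has an equation $n_1x_1-n_0x_2+n_2=0$ and is admissible.

Both $P_1$ and $P_2$ have $O(H^3)$ points. The first bound of Lemma 2 keeps the nearest rational points inside the neighbourhoods used. The second bound then gives
$$\int_{S_j}\operatorname{dist}(x,P_j)^2dx\le CH^{-3}\log H\le CL^{-3/2}\log L,\qquad j=1,2.$$
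For $q\in P_1$ and $q'\in P_2$,
$$|T_t(q)-T_t(q')|=|q-q'-tw(q')|\ge\operatorname{dist}(q,\lambda(q'))\ge h .$$
On the other pieces take grids of spacing $1/L$, for which (b) follows from separation. Lemma 1 with $\varepsilon=0$ gives the upper bound.

In this setting $Dv_1=0$, and $Dv_2=Du\,(I+tDu)^{-1}$ has the same eigenvectors as $Du$. The collision is therefore twisted, so the lower bound in part 2 follows from part 1. ∎

### C.6 Proof of Theorem 2: the lower bound

We first show that small displacements cannot remove all near-incidences between points and lines. We then show that every twisted collision is locally a point–line problem. Let $Q=[-1,1]^2$.

**Lemma 3.** There is an absolute $\sigma\in(0,1)$ such that the following holds for $0<\tau\le\sigma$. For $j=1,2$, let $Q_j\subset Q$ be measurable with $|Q\setminus Q_j|\le\sigma$. Let $\pi_j:Q_j\to\mathbb R^2$ be a measurable map that changes the first coordinate by at most $\tau^2$ and the second by at most $\sigma\tau$. Then there are $(X,Y)\in\pi_1(Q_1)$ and $(A,B)\in\pi_2(Q_2)$ with
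$$|Y-AX-B|\le10\tau^2 .$$

*Proof.* Let $\alpha_j$ be the image under $\pi_j$ of Lebesgue measure on $Q_j$. Let $f_j$ be its convolution with the uniform probability on $[-\tau^2,\tau^2]^2$. It suffices to show that
$$\mathcal I(f_1,f_2):=\int f_1(X,AX+B)\,f_2(A,B)\,dX\,dA\,dB>0 .$$
Indeed, any point at which $f_j>0$ is within $\tau^2$, in each coordinate, of a point of $\pi_j(Q_j)$.

Let $\tilde f_j$ be the Fourier transform of $f_j$ in its second variable. By Parseval's identity, $\mathcal I(f_1,f_2)=\int\mathcal J(\lambda)\,d\lambda$, where
$$\mathcal J(\lambda)=\int\tilde f_1(X,\lambda)\overline{\tilde f_2(A,\lambda)}\,e^{2\pi i\lambda AX}dX\,dA=\int_{\mathbb R^4} f_1(X,Y)f_2(A,B)\,e^{-2\pi i\lambda(Y-AX-B)} .$$
Plancherel's theorem in $X$ gives
$$|\mathcal J(\lambda)|\le|\lambda|^{-1/2}\,\|\tilde f_1(\cdot,\lambda)\|_2\,\|\tilde f_2(\cdot,\lambda)\|_2.\tag{13}$$

*High frequencies.* An axis-parallel rectangle of width $2\tau^2$ and height $\ell$ has $\alpha_j$-mass at most $4\tau^2(\ell+2\sigma\tau)$. Hence $f_j\le2+2\sigma/\tau$. Likewise, the moving average $f_{j,r}$ of $f_j$ over vertical segments of length $r$ satisfies $f_{j,r}\le2(r+2\tau^2+2\sigma\tau)/r$. Both functions have integral at most $4$, so their squared $L^2$ norms are at most four times these bounds.

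For $r=1/(2N)$, the Fourier multiplier of this average has modulus at least $2/\pi$ on $|\lambda|\le N$. We use $f_{j,r}$ when $N\le\tau^{-2}$, and $f_j$ itself otherwise. This gives
$$\int_{|\lambda|\le N}\|\tilde f_j(\cdot,\lambda)\|_2^2\,d\lambda\le C\big(1+\sigma\tau\min(N,\tau^{-2})\big).$$
Now apply (13) and the Cauchy–Schwarz inequality on dyadic ranges. For $M\geq1$,
$$\int_{|\lambda|>M}|\mathcal J|\le C\sum_{N=2^iM,\ i\geq0}N^{-1/2}\big(1+\sigma\tau\min(N,\tau^{-2})\big)\le C(M^{-1/2}+\sigma).$$

*Low frequencies.* Define $\mathcal J_0$ as $\mathcal J$, with both functions replaced by $\mathbf 1_Q$. Then $\int\mathcal J_0=\mathcal I(\mathbf 1_Q,\mathbf 1_Q)\ge4$, and (13) gives $\int_{|\lambda|>M}|\mathcal J_0|\le4M^{-1/2}$.

Each $f_j$ arises from $\mathbf 1_Q$ by deleting mass at most $\sigma$ and moving the rest by $O(\sigma)$. The second formula for $\mathcal J$ therefore gives $\int_{|\lambda|\le M}|\mathcal J-\mathcal J_0|\le CM^2\sigma$.

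Altogether, $\mathcal I(f_1,f_2)\ge4-CM^{-1/2}-CM^2\sigma$, with $C$ absolute. Choose $M$ large and then $\sigma$ small. ∎

Let $S_1,S_2$ have a twisted collision at $(t_0,z_0)$. Choose a compact interval $I\subset(0,1)$ around $t_0$, and closed discs $U\subset\operatorname{int}U'$ centred at $z_0$, such that every point of $I\times U'$ is a twisted collision of these pieces. By (3), $|w|\ge s_0$ there.

For $(t,\bar z)\in I\times U$, let $R(\bar z)$ be the rectangle centred at $\bar z$ with half-length $C_2\tau$ along $w(t,\bar z)$ and half-width $C_2\tau^2$. Let $\frac12R(\bar z)$ be the concentric rectangle of half the size.

**Lemma 4.** For a suitable $C_2$ and all small $\tau$, uniformly in $(t,\bar z)$, there are smooth injective maps $\Psi_1,\Psi_2:R(\bar z)\to\mathbb R^2$ with the following properties.

1. $\Psi_j(\frac12R(\bar z))\supset Q$. The first component of $\Psi_j$ is $C/\tau$-Lipschitz and the second is $C/\tau^2$-Lipschitz.
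2. Suppose $\Psi_1(z)=(X,Y)$ and $\Psi_2(z')=(A,B)$ satisfy $|Y-AX-B|\le10\tau^2$. Then for some $|s|\le C\tau$,
$$|z+sv_1(t,z)-z'-sv_2(t,z')|\le C\tau^4 .$$

*Proof.* Use coordinates centred at $\bar z$, with first axis along $w$. Write $z=(x,y)$, $z'=(x',y')$ and $(\omega_1,\omega_2)=v_2(t,z')-v_1(t,z)$. For small $\tau$ we have $\omega_1\ge s_0/2$. With $s=(x-x')/\omega_1$, the vector in property 2 equals $(0,F)$, where
$$F=y-y'-(x-x')\,\omega_2/\omega_1 .$$
Since $x,x'=O(\tau)$ and $y,y'=O(\tau^2)$, Taylor's formula gives
$$\omega_2/\omega_1=\alpha x+\alpha'x'+\beta y+\beta'y'+(\text{a quadratic form in }x,x')+O(\tau^3),$$
with bounded coefficients. Moreover,
$$k:=\alpha'-\alpha=\det\big(w,(Dv_1+Dv_2)w\big)/|w|^3$$
is bounded away from zero, because the collisions are twisted.

Multiplying $F$ by $1-\beta'x-\beta x'$ cancels the terms in $xy'$ and $x'y$. For bounded coefficients $a_0,\dots,a_3$, we obtain
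$$\begin{aligned}(1-\beta'x-\beta x')F={}&(y-\alpha x^2)-(y'-\alpha'x'^2)-kxx'-(\beta+\beta')(xy-x'y')\\&+a_0x^3+a_1x^2x'+a_2xx'^2+a_3x'^3+O(\tau^4).\end{aligned}$$
Define $\Psi_1=(X,Y)$ and $\Psi_2=(A,B)$ by
$$\begin{aligned}\tau X&=x-a_1x^2/k,&\qquad\tau^2Y&=y-\alpha x^2-(\beta+\beta')xy+a_0x^3,\\ \tau A&=kx'-a_2x'^2,&\tau^2B&=y'-\alpha'x'^2-(\beta+\beta')x'y'-a_3x'^3 .\end{aligned}$$
Then $(1+O(\tau))F=\tau^2(Y-AX-B)+O(\tau^4)$, which proves property 2.

In the variables $(x/\tau,y/\tau^2)$, both maps are triangular. They are $O(\tau)$-close in $C^1$ to $(x,y)\mapsto(x,y-\alpha x^2)$ and $(x,y)\mapsto(kx,y-\alpha'x^2)$ respectively. Injectivity and property 1 follow by taking $C_2$ large and then $\tau$ small. ∎

**Conclusion of the proof.** Let $\tau$ be a constant multiple of $L^{-1/4}$, fixed below. Put $\delta=\sigma'\tau^3$, where $\sigma'\le1$ is a small constant. We show that $E(\Phi)\le c\,\delta^2$ is impossible for small enough $c$. Since $\delta^2\asymp L^{-3/2}$, this proves the theorem by (5).

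Let $C_3$ exceed by one the constant bounding $|s|/\tau$ in Lemma 4. Define
$$\mathcal E(t,x)=\int_0^1|\dot Z_s(x)-u(x)|^2ds+\frac1\tau\int_{|s-t|\le C_3\tau}|\dot Z_s(x)-u(x)|^2ds .$$
By Fubini's theorem, there is $t\in I$ with $\int\mathcal E(t,x)\,d\mu(x)\le CE(\Phi)$. Fix this $t$. For $z\in U'$, let $x_j(z)\in S_j$ be its preimage under $T_t$. Call $z$ *bad* if $\mathcal E(t,x_j(z))>\delta^2$ for $j=1$ or $j=2$. The set $\mathcal B$ of bad points has area at most $CE(\Phi)/\delta^2\le Cc$.

*A rectangle with few bad points.* Write $R(\bar z)=\bar z+O(\bar z)R_0$, where $R_0$ is a fixed rectangle and the rotation $O(\bar z)$ is Lipschitz in $\bar z$. For each $\zeta\in R_0$, the map $\bar z\mapsto\bar z+O(\bar z)\zeta$ is injective on $U$ with Jacobian at least $\frac12$. Hence
$$\int_U|\mathcal B\cap R(\bar z)|\,d\bar z\le2|R_0|\,|\mathcal B| .$$
So some rectangle $R=R(\bar z)$ has $|\mathcal B\cap R|\le Cc\,\tau^3$. The Jacobian of $\Psi_j$ is at most $C\tau^{-3}$. For small $c$, the sets $Q_j=Q\setminus\Psi_j(\mathcal B\cap R)$ therefore satisfy $|Q\setminus Q_j|\le\sigma$.

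*A near-incidence.* Each point of $Q_j$ is $\Psi_j(z)$ for some $z\in\frac12R\setminus\mathcal B$. The actual state $\hat z=Z_t(x_j(z))$ is within $\delta$ of $z$, so it lies in $R$. Define $\pi_j(\Psi_j(z))=\Psi_j(\hat z)$. This changes the two coordinates by at most $C\sigma'\tau^2$ and $C\sigma'\tau$. For small $\sigma'$, Lemma 3 applies.

With Lemma 4, we obtain inputs $x_1\in S_1$ and $x_2\in S_2$ with $\mathcal E(t,x_j)\le\delta^2$, whose states $\hat z_j=Z_t(x_j)$ satisfy
$$|\hat z_1+sv_1(t,\hat z_1)-\hat z_2-sv_2(t,\hat z_2)|\le C\tau^4$$
for some $|s|\le(C_3-1)\tau$.

*The two states cannot avoid each other.* Since $u(x_j)=v_j(t,T_t(x_j))$, we have $|u(x_j)-v_j(t,\hat z_j)|\le C\delta$. Apply the Cauchy–Schwarz inequality to the second term of $\mathcal E$. For all $|s'|\le C_3\tau$, this gives
$$|Z_{t+s'}(x_j)-\hat z_j-s'v_j(t,\hat z_j)|\le C\tau\delta\le C\tau^4 .$$
We use this at $s'=s$ and at $s'=s+1/L$, which is allowed because $1/L\le\tau$. The velocities $v_1(t,\hat z_1)$ and $v_2(t,\hat z_2)$ differ by at least $s_0/2$. So there is a constant $C_4$, depending only on the instance, such that
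$$|Z_{t+s}(x_1)-Z_{t+s}(x_2)|\le C_4\tau^4,\qquad|Z_{t+s+1/L}(x_1)-Z_{t+s+1/L}(x_2)|\ge\frac{s_0}{2L}-C_4\tau^4 .$$
Take $\tau^4=s_0/(10\,C_4L)$. The second distance is then at least $4C_4\tau^4$, which contradicts (4). ∎
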